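# A Random Continuous-Time Limit of the Stabilized Accelerated Gradient Method with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The stabilized accelerated gradient method of Feng and Gao approximates the differential equation of Nesterov's method to one more order than Nesterov's method does. We ask for the continuous-time limit of its proximal version, SFISTA, when the proximal step is a projection. The iterates have no deterministic limit, but they have a limit in law when the vanishing step size is sampled at random. The limit path bounces on the boundary with independent coefficients of restitution, each uniform on $[1/3,1]$. We prove this for any finite sequence of nondegenerate impacts in any dimension. For analytic problems near an active minimizer, we continue through the infinitely many impacts and also obtain the limit law of the number of iterations needed to identify the constraint. On the simplest linear program this law is explicit. Finally, we show that rebounds are unavoidable for stable multistep schemes of this order, and that one more step of memory makes the rebound deterministic.

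## 1 Introduction

Many problems in statistics and machine learning have the form
$$\min_{x\in C}G(x).$$
Throughout, $C\subsetneq\mathbb R^d$ is closed and convex, $G$ is convex and $C^\infty$ with Lipschitz gradient, and $x_0\in\operatorname{int}C$. Let $\Pi$ be the projection onto $C$. The projected form of Nesterov's (1983) method is FISTA (Beck and Teboulle, 2009), which we take as
$$z_n=x_n+\frac{n-3}{n}(x_n-x_{n-1}),\qquad x_{n+1}=\Pi\big(z_n-s\nabla G(z_n)\big).\tag{1.1}$$
Put $s=h^2$ and $t_n=nh$. Without constraints, Su, Boyd and Candès (2016) proved that the iterates converge as $h\to0$ to the solution of
$$\ddot X+\frac3t\dot X+\nabla G(X)=0.\tag{1.2}$$

Feng and Gao (2021) showed that Nesterov's method has truncation error $O(h^3)$ for (1.2). They designed a three-step method with truncation error $O(h^4)$ and a stability interval three times as long. Its proximal version is Algorithm 1. As $n\to\infty$, its difference operator becomes that of Houbolt (1950).

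> **Algorithm 1: SFISTA (Feng and Gao) with a projection.** Set $x_2=x_1=x_0$. For $n\ge2$, take $z_n$ as in (1.1) and compute
> $$\hat x_{n+1}=\frac{10n^2+9n+6}{4n^2+8n}x_n-\frac{4n^2+3}{2n^2+4n}x_{n-1}+\frac{2n-1}{4n+8}x_{n-2}-\frac{ns}{2n+4}\nabla G(z_n),$$
> $$x_{n+1}=\Pi(\hat x_{n+1}).$$

It is natural to expect that SFISTA is a more accurate approximation of the limit of FISTA. With constraints, however, (1.2) becomes a differential inclusion with shocks (Apidopoulos, Aujol and Dossal, 2018), and an impact law is needed to select a solution. Paoli and Schatzman (2002), Maury (2006), and Bernicot and Lefebvre-Lepot (2010) prove convergence of schemes built for a prescribed impact law. Muehlebach and Jordan (2023) use such laws to design optimization methods. The limits in these works are deterministic.

We show that the limit of SFISTA is a random process. The only random input is the single number $h$, yet the limit contains infinitely many independent random variables. The limit also describes when the active constraint is identified, an event known to occur after finitely many iterations for FISTA-type methods (Liang, Fadili and Peyré, 2017).

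Two ingredients are not ours. It is familiar in contact mechanics that a numerical rebound can depend on where the impact falls within a time step; see Stewart (2000) for a survey of that field. Deriving probabilities from rapid dependence on a parameter is the method of arbitrary functions of Poincaré and Hopf (1934). To our knowledge, the new results are the joint law of the rebounds, the passage through their accumulation point, and the law of the identification time.

Section 2 treats finitely many impacts, and Section 3 gives the complete limit. Sections 4 and 5 apply the analysis to a linear program and to the design of higher order methods. The main proofs are in the appendices.

## 2 The law of the rebounds of SFISTA at a constraint

Let $\varphi$ be the signed distance to $\partial C$, positive inside $C$. It is concave, and it is smooth near every point where $\partial C$ is smooth. Write $y_n=\varphi(x_n)$ and $\hat y_n=\varphi(\hat x_n)$, so that $y_n=(\hat y_n)_+$.

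We call $n$ a *contact step* if $\hat y_n<0$, and an *impact* if in addition $n-1$ is not a contact step. The *speed* and *phase* of an impact are
$$\sigma=\frac{y_{n-1}-\hat y_n}{h},\qquad \tau=\frac{y_{n-1}}{h\sigma}\in[0,1).$$
The impacts are denoted $n_1<n_2<\cdots$, and their phases $\tau_1^h,\tau_2^h,\dots$.

### 2.1 A single impact

Take $G=0$ and $C=[0,\infty)$, and replace the coefficients of Algorithm 1 by their limits:
$$x_{n+1}=\tfrac12(5x_n-4x_{n-1}+x_{n-2})_+ .$$
If $x_n=\tau-n$ for $n\le0$, then $x_1=0$ and $x_2=(1-3\tau)_+/2$. Afterwards the increments tend to
$$e(\tau)=\max\{1-2\tau,\ \tau\}.$$
For $a\in[1/3,1]$, the set $\{e\le a\}$ is the interval $[(1-a)/2,a]$, of length $(3a-1)/2$. Hence **a uniform phase gives a coefficient of restitution that is uniform on $[1/3,1]$**.

### 2.2 Equidistribution theorem

Given $e_1,e_2,\ldots\in(0,1]$, the *bouncing path* $X$ starts at rest at $x_0$ and solves (1.2) in $\operatorname{int}C$. At the $j$-th time $T_j$ at which it meets $\partial C$, its velocity jumps according to
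$$\dot X(T_j+)=\dot X(T_j-)+(1+e_j)\sigma_j\nu_j,\qquad \nu_j=\nabla\varphi(X(T_j)),\quad \sigma_j=-\langle\nu_j,\dot X(T_j-)\rangle .$$

We call $(\tau_1,\dots,\tau_m)\in((0,1)\setminus\{1/3\})^m$ *regular* if the path with $e_j=e(\tau_j)$ has these two properties:

- Its first $m$ impacts exist, occur at smooth boundary points, and have $\sigma_j>0$.
- $\partial T_{j+1}/\partial e_j\ne0$ for $j<m$.

By the implicit function theorem, the regular vectors form an open set on which the $T_j$ are smooth.

We say that $h\to0$ *at random* if $\omega=1/h$ is uniformly distributed on an interval whose left endpoint and length both tend to infinity. Examples are $[R,2R]$ and $[R,R+\log R]$. The step size is constant during each run.

**Theorem 1.** *Let $B=B_1\times\dots\times B_m$ be a product of compact intervals of positive length, consisting of regular vectors. As $h\to0$ at random,*
$$\mathbb P\big((\tau_1^h,\dots,\tau_m^h)\in B\big)\to|B|.$$
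*Moreover, let $X$ be the path with $e_j=e(\tau_j^h)$. There is $\delta>0$ such that, uniformly over the $h\to0$ whose phases lie in $B$,*
$$hn_j-T_j\to0\quad(j\le m),\qquad \max_{t_n\le T_m+\delta}|x_n-X(t_n)|\to0 .$$

Already $m=1$ shows that SFISTA has no limit as $h\to0$ whenever the solution of (1.2) first meets $\partial C$ transversally at a smooth point.

The proof uses the variables
$$v_n=\frac{x_n-x_{n-1}}h,\qquad w_n=2v_n-v_{n-1},\qquad q_n=w_n-v_n.$$
Direct substitution turns Algorithm 1 into
$$\begin{aligned}
w_{n+1}&=w_n-a_nv_n-b_nq_n+hg_n+p_{n+1},\\
v_{n+1}&=\tfrac12(v_n+w_{n+1}),\qquad x_{n+1}=x_n+hv_{n+1},
\end{aligned}\tag{2.1}$$
where
$$a_n=\frac{3(n-1)}{n(n+2)},\quad b_n=\frac5{2n+4},\quad g_n=-\frac n{n+2}\nabla G(z_n),\quad p_n=\frac{2(x_n-\hat x_n)}h .$$
The first lemma handles motion without impacts. Here and below, $M$ and $c$ denote positive constants.

**Lemma 1.** *Let $\Phi(t,x,v)$ be continuous, and Lipschitz in $(x,v)$ uniformly for $t\le T$. Suppose that (2.1) holds for $n_0\le n<n'\le T/h$, with $p_{n+1}=0$ and with any $g_n$ satisfying*
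$$|g_n-\Phi(t_n,x_n,v_n)|\le M|q_n|+(o(1)+M/n)(1+|x_n|+|v_n|).$$
*Suppose that $(t_{n_0},x_{n_0},w_{n_0})\to(t^\circ,x^\circ,w^\circ)$ as $h\to0$. Assume either that $t^\circ>0$ and $v_{n_0}$ is bounded, or that $n_0=2$ and $v_2=w_2=0$. Let $x(t)$ solve $\ddot x+3\dot x/t=\Phi(t,x,\dot x)$ with these initial data. Then, uniformly in $n$,*
$$x_n=x(t_n)+o(1),\qquad w_n=\dot x(t_n)+o(1),\qquad |q_n|\le2^{n_0-n}|q_{n_0}|+O(h).$$

The second lemma describes an impact and its dependence on $\omega$. We differentiate with the set of contact steps held fixed, and write
$$\xi_n=\frac{dx_n}{d\omega},\qquad \xi_n^v=\frac{\xi_n-\xi_{n-1}}h,\qquad \xi^w_n=2\xi^v_n-\xi^v_{n-1}.$$
Away from contact steps, $(\xi,\xi^v,\xi^w)$ satisfies (2.1) with $p_{n+1}=0$ and with $g_n$ replaced by
$$-\frac n{n+2}\Big[\nabla^2G(z_n)\big(\xi_n+(1-3/n)h\xi_n^v\big)-2h\nabla G(z_n)\Big].\tag{2.2}$$
The force that presses the path toward the boundary is
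$$f(x,v)=\langle\nabla G(x),\nabla\varphi(x)\rangle-\nabla^2\varphi(x)[v,v].$$

**Lemma 2.** *Consider iterates in a compact set near which $\varphi$ is smooth, with $v_k,w_k$ bounded and $t_k$ bounded away from zero.*

*(a) We have*
$$\begin{aligned}
2\hat y_{k+1}&=5y_k-4y_{k-1}+y_{k-2}-h^2f_k,\\
f_k&=f(x_k,v_k)+O\big(|q_k|+|\langle\nabla\varphi(x_k),v_k\rangle|+h\big).
\end{aligned}\tag{2.3}$$

*(b) Let $n$ be an impact with speed $\sigma$, phase $\tau$ and $q_{n-1}=O(h)$. Put $\nu=\nabla\varphi(x_{n-1})$. Then $|p_n|+|p_{n+1}|\le2\sigma+O(h)$, and*
$$\hat y_{n+1}=\tfrac12(1-3\tau)h\sigma+O(h^2),\qquad w_{n+1}=w_{n-1}+(1+e(\tau))\sigma\nu+O(h).$$

*(c) At this impact put $\Lambda=dy_{n-1}/d\omega$ and $\mu=|\xi_{n-1}|+|\xi^v_{n-1}|+|\xi^w_{n-1}|+h$. Let $\kappa=1$ if $n+1$ is a contact step, and $\kappa=-2$ otherwise. Then*
$$\frac{d\hat y_{n+1}}{d\omega}=-\tfrac32\Lambda+O(h\mu),\qquad h\xi^w_{n+1}=\kappa\Lambda\nu+O(h\mu),$$
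$$|\xi_{n+1}-\xi_{n-1}|+h|\xi^v_{n+1}|=O(|\Lambda|+h\mu).$$

By part (c), each impact multiplies the sensitivity to $\omega$ by a factor of order $1/h$. Each phase therefore runs through many periods while the earlier phases hardly move, and this produces independence. Lemmas 1 and 2 and Theorem 1 are proved in Appendices A, B and C.

## 3 The continuous-time limit of SFISTA

### 3.1 The limit process

We make the following assumption.

**(A)** The set $K=\{x\in C:G(x)\le G(x_0)\}$ is compact. On a neighborhood of $K$, the functions $G$ and $\varphi$ are real analytic and $\langle\nabla G,\nabla\varphi\rangle>0$.

Suppose that the constrained minimizer $x^*$ is unique, that $\nabla G(x^*)\neq0$, and that $G$ and $\partial C$ are analytic near $x^*$. Then (A) holds for every interior $x_0$ close enough to $x^*$, because $\nabla G(x^*)$ is a positive multiple of $\nabla\varphi(x^*)$. The starting point need not always be close. For $G(x)=\langle b,x\rangle$ on the unit ball, (A) holds whenever $G(x_0)<0$.

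**Lemma 3.** *Under (A), every bouncing path has infinitely many impacts, all transversal. For each $m$, almost every phase vector is regular. If the $e_j$ are independent and uniform on $[1/3,1]$, then almost surely $\sum_j\sigma_j<\infty$ and $T_\infty=\lim T_j<\infty$.*

Take such random $e_j$. At time $T_\infty$ the path has a limiting velocity, which is tangent to $\partial C$. We continue it by the sliding equation
$$\ddot X+\frac3t\dot X+\nabla G(X)=f(X,\dot X)\nabla\varphi(X).\tag{3.1}$$
Along (3.1), $t^3\frac d{dt}\varphi(X)$ is constant, so the path stays on $\partial C$. Its energy $\frac12|\dot X|^2+G(X)$ is nonincreasing, so it stays in $K$ and exists for all time. This defines the *limit process* $X$.

### 3.2 Approximation theorem

Let $x^h$ be the piecewise linear path with $x^h(t_n)=x_n$. Let $N_T^h$ be the last index $n\le T/h$ with $x_n\in\operatorname{int}C$.

**Theorem 2.** *Assume (A) and fix $T>0$. As $h\to0$ at random,*
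$$\big(x^h,\ hN^h_T\big)\ \Longrightarrow\ \big(X,\ \min\{T_\infty,T\}\big)$$
*in law in $C([0,T];\mathbb R^d)\times\mathbb R$.*

This does not follow from Theorem 1 alone. Since $e(\tau)$ can be arbitrarily close to $1$, the iterates might keep making small, almost elastic rebounds long after $T_\infty$. We show that this has small probability, by an estimate that is uniform over all speeds down to order $h$. At that scale the following lemma takes over.

**Lemma 4.** *For each $R$ there are $k_0$ and $\varepsilon_0>0$ such that every sequence*
$$Y_{k+1}=\tfrac12(5Y_k-4Y_{k-1}+Y_{k-2}-1+\varepsilon_k)_+,\qquad|\varepsilon_k|\le\varepsilon_0,$$
*with initial values in $[0,R]$ has three consecutive zeros within $k_0$ steps.*

Lemmas 3 and 4 and Theorem 2 are proved in Appendices D, E and F.

**Remark 1.** Under (A), FISTA does not rebound. Suppose that $x_n\in\partial C$ in (1.1), with $n\ge3$ and $z_n$ near $K$. Concavity gives $\varphi(z_n)\le0$, and then
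$$\varphi(z_n-s\nabla G(z_n))\le\varphi(z_n)-s\langle\nabla\varphi(z_n),\nabla G(z_n)\rangle<0.$$
So FISTA identifies the constraint at time $T_1$, while SFISTA identifies it at the random time $T_\infty>T_1$.

## 4 Application to the number of iterations on a linear program

Consider $\min\{x:x\ge0\}$, for which (A) holds for every $x_0>0$. Let $N$ be the last index with $x_n>0$. For FISTA, Remark 1 gives $sN^2\to T_1^2=8x_0$.

**Corollary 1.** *For SFISTA on this problem, as $h\to0$ at random,*
$$\frac{sN^2}{8x_0}\ \Longrightarrow\ Z=1+e_1+e_1e_2+e_1e_2e_3+\cdots,$$
*where the $e_j$ are independent and uniform on $[1/3,1]$. The variable $Z$ is at least $3/2$, is unbounded, and has mean $3$.*

*Proof.* Put $T_0=0$ and $\Delta_j=T_{j+1}^2-T_j^2$. Between $T_j$ and $T_{j+1}$,
$$X(t)=\frac{(t^2-T_j^2)(T_{j+1}^2-t^2)}{8t^2}.$$
Hence $\Delta_0=8x_0$. The speeds just before and after $T_j$ are $\Delta_{j-1}/(4T_j)$ and $\Delta_j/(4T_j)$. Thus $\Delta_j=e_j\Delta_{j-1}$ and $T_\infty^2=8x_0Z$.

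Three consecutive zero iterates are followed only by zeros. So, for small $h$, we have $N=N_T^h$ on the event $hN_T^h<T-1$. Apply Theorem 2 and let $T\to\infty$. The properties of $Z$ follow from the range of the $e_j$ and from $\mathbb Ee_j=2/3$. ∎

In mean square under the limit law, SFISTA with step size $3s$ therefore needs as many iterations here as FISTA with step size $s$.

## 5 Application to the design of higher order methods

We now ask whether another scheme of the same order can avoid this behavior. As in the stability analysis of Feng and Gao, we freeze the coefficients at $n=\infty$.

Let $S$ be the backward shift. Let $r$ be a real polynomial with $r(1)=1$ and no zeros in the closed unit disc, so that the parasitic modes decay. Consider
$$(1-S)^2r(S)x_{n+1}+s\nabla G(z_n)\in-N_C(x_{n+1}),\tag{5.1}$$
where $N_C$ is the normal cone and $z_n$ extrapolates $x_{n+1}$ with error $O(h^2)$. FISTA has $r(\zeta)=1$, and SFISTA has $r(\zeta)=2-\zeta$. Since
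$$(1-e^{-u})^2r(e^{-u})=u^2-(1+r'(1))u^3+O(u^4),$$
the truncation error is $O(h^4)$ exactly when $r'(1)=-1$.

On the test problem of Section 2.1, put $u_n=x_n-x_{n-1}$ and $w_n=r(S)u_n$. By (5.1), $w_n$ is nondecreasing and can increase only when $x_n=0$. Its limit $e_r(\tau)$ is the coefficient of restitution.

**Proposition 1.** *(a) If $r'(1)=-1$, then $e_r(\tau)>0$ for every $\tau\in[0,1)$.*

*(b) For $k\ge2$, take $r(\zeta)=1+(1-\zeta^k)/k$ and $z_n=r(S)x_n$. This scheme has truncation error $O(h^4)$ and the same stability interval $s\nabla^2G\in[0,4]$ as SFISTA. It satisfies $e_r(\tau)=1/k$ for every $\tau$.*

*Proof.* (a) Suppose that $e_r(\tau)\le0$. Then $-1\le w_n\le0$. The Taylor coefficients of $1/r$ are summable, so $u_n\to e_r(\tau)$. Since $x_n\ge0$, this limit must be $0$, and hence $r(S)x_n-x_n\to0$. But $r(S)x_n$ is nonincreasing, and at $n=0$ it equals $\tau+r'(1)<0$. This contradicts $x_n\ge0$.

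(b) We have $r'(1)=-1$ and $z_n=x_n+(x_n-x_{n-k})/k$, which gives the order. On a scalar quadratic, the characteristic polynomial is a multiple of
$$\big((k+1)\lambda^k-1\big)\big(\lambda^2-(2-s\nabla^2G)\lambda+1\big),$$
which gives the stability interval.

Now define $u_1=-\tau$, $u_2=0$, and $u_n=(1+u_{n-k})/(k+1)\ge0$ for $n\ge3$. Then $x_1=x_2=0$ and all $x_n\ge0$. Also,
$$w_0=-1,\qquad w_1=\frac{1-(k+1)\tau}k,\qquad w_n=\frac1k\quad(n\ge2).$$
This sequence solves (5.1). The solution is unique because each step is a projection. ∎

Thus no scheme (5.1) of higher order shares the impact law of FISTA. However, the four-step scheme with $k=2$ already removes the dependence on the phase.

## 6 Discussion

A smaller truncation error for (1.2) does not make a projected method a better approximation of the constrained dynamics of FISTA. For SFISTA the limit becomes a random process, and the randomness remains in the leading term of the identification time.

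Theorem 1 allows any convex set that is smooth at the points of impact. Theorem 2 needs a smooth boundary near the solution, so it does not cover vertices of polytopes or low-rank points of nuclear-norm balls. We also do not treat successive impacts with $\partial T_{j+1}/\partial e_j\equiv0$, as happens for $G(x)=x^2/2$ on a half-line. Our results concern hard constraints and make no claim about the finite nuclear-norm penalty in the experiments of Feng and Gao. The limit law at a corner is a natural next question.

## References

- V. Apidopoulos, J.-F. Aujol and C. Dossal (2018). The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.* 28.
- A. Beck and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- F. Bernicot and A. Lefebvre-Lepot (2010). Existence results for non-smooth second order differential inclusions, convergence result for a numerical scheme and applications for modelling inelastic collisions. arXiv:1001.0701.
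- Y. Feng and W. Gao (2021). A more stable accelerated gradient method inspired by continuous-time perspective. arXiv:2112.04922.
- E. Hopf (1934). On causality, statistics and probability. *J. Math. and Phys.* 13.
- J. C. Houbolt (1950). A recurrence matrix solution for the dynamic response of elastic aircraft. *J. Aeronaut. Sci.* 17.
- J. Liang, J. Fadili and G. Peyré (2017). Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.* 27.
- B. Maury (2006). A time-stepping scheme for inelastic collisions. *Numer. Math.* 102.
- M. Muehlebach and M. I. Jordan (2023). Accelerated first-order optimization under nonlinear constraints. arXiv:2302.00316.
- Y. Nesterov (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27.
- L. Paoli and M. Schatzman (2002). A numerical scheme for impact problems I, II. *SIAM J. Numer. Anal.* 40.
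- D. E. Stewart (2000). Rigid-body dynamics with friction and impact. *SIAM Review* 42.
- W. Su, S. Boyd and E. Candès (2016). A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17.

## Appendix A. Proof of Lemma 1

Put $\rho_n=w_{n+1}-w_n$. By (2.1),
$$q_{n+1}=\tfrac12(q_n+\rho_n).\tag{A.1}$$
We first show that the state is bounded and that $\rho_n=O(h)$. If $t^\circ>0$, then $a_n,b_n=O(h)$, and both facts follow from the discrete Gronwall inequality for $|x_n|+\max\{|v_n|,|w_n|\}$.

If $n_0=2$, put $\Gamma_n=\max_{2\le k<n}|g_k|$. Since $0\le a_n\le\min\{1,3/n\}$ and $|a_n-b_n|\le3/n$,
$$|w_{n+1}|\le|w_n|+\frac3n|q_n|+h\Gamma_{n+1},\qquad 2|q_{n+1}|\le|q_n|+\frac3n(|w_n|+|q_n|)+h\Gamma_{n+1}.$$
Choose an absolute constant $A\ge2$ such that
$$|w_n|\le Anh\Gamma_n,\qquad |q_n|\le5Ah\Gamma_n$$
for $n\le30$. The preceding inequalities propagate these bounds to all $n$. The hypothesis on $g_n$ then gives $\Gamma_{n+1}\le M'(1+t_n\Gamma_n)$ for $t_n\le1$, with $M'\geq1$. So $\Gamma_n\le2M'$ while $t_n\le1/(2M')$, and on that range $\rho_n=O(h)$. After that time the first case applies.

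Now (A.1) gives the stated bound on $q_n$, and so $h\sum|q_n|=O(h)$. The interpolants of $x_n$ and $w_n$ are uniformly Lipschitz. Summing (2.1) shows that every subsequential limit satisfies $\dot x=w$ and $\dot w=-3w/t+\Phi$ for $t>t^\circ$, with the given initial data. Hence
$$\dot x(t)=t^{-3}\Big((t^\circ)^3w^\circ+\int_{t^\circ}^tu^3\Phi(u,x,\dot x)\,du\Big).$$
Gronwall's inequality shows that this equation has only one solution. ∎

## Appendix B. Proof of Lemma 2

(a) By (2.1),
$$2\hat x_{k+1}-5x_k+4x_{k-1}-x_{k-2}=h(-a_kv_k-b_kq_k+hg_k).\tag{B.1}$$
Relative to $x_k$, the points $\hat x_{k+1}$, $x_{k-1}$, $x_{k-2}$ have displacements
$$h(v_k+q_k/2+O(h)),\qquad -hv_k,\qquad -h(2v_k-q_k).$$
Expand $\varphi$ at $x_k$. The linear terms are given by (B.1). The quadratic terms sum to $\frac{h^2}2(2+4-4)\nabla^2\varphi[v_k,v_k]+O(h^2|q_k|+h^3)$. This proves (2.3).

(b) The vectors $x_{n-1}-x_{n-2}$ and $\hat x_n-x_{n-1}$ differ by $O(h^2)$. Therefore
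$$y_{n-2}=(1+\tau)h\sigma+O(h^2),\qquad y_{n-1}=\tau h\sigma,\qquad y_n=0,$$
and (2.3) gives $\hat y_{n+1}$. Outside $C$ we have $\Pi(x)=x-\varphi(x)\nabla\varphi(x)$. Hence
$$p_n=2(1-\tau)\sigma\nu+O(h),\qquad p_{n+1}=(3\tau-1)_+\sigma\nu+O(h).$$
The two coefficients sum to $1+e(\tau)$.

(c) At the contact steps, $D\Pi=I-\nabla\varphi\nabla\varphi^{\mathsf T}-\varphi\nabla^2\varphi=I-\nu\nu^{\mathsf T}+O(h)$. Also $\Lambda=\langle\nu,\xi_{n-1}\rangle$. Write $\hat\xi_k=d\hat x_k/d\omega$, and let $\approx$ mean equality up to $O(h\mu)$. Differentiating (B.1) gives successively
$$\xi_{n-2}\approx\xi_{n-1}\approx\hat\xi_n,\qquad \xi_n\approx\xi_{n-1}-\Lambda\nu,\qquad \hat\xi_{n+1}\approx\xi_{n-1}-\tfrac52\Lambda\nu .$$
Thus $d\hat y_{n+1}/d\omega\approx-\frac32\Lambda$. If $n+1$ is a contact step, then $\xi_{n+1}\approx\xi_{n-1}-\Lambda\nu$. Otherwise $\xi_{n+1}=\hat\xi_{n+1}$. Substituting into $h\xi^v_{n+1}=\xi_{n+1}-\xi_n$ and $h\xi^w_{n+1}=2\xi_{n+1}-3\xi_n+\xi_{n-1}$ finishes the proof. ∎

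We record a consequence. The *free continuation* after an impact $n$ is obtained by omitting all projections after step $n+1$. Along it, put $u_k=(y_k-y_{k-1})/h$ and $\bar u_k=2u_k-u_{k-1}$. Parts (a) and (b) give, for $k\ge n+1$,
$$\begin{gathered}
\bar u_{k+1}=\bar u_k-hf_k,\qquad u_{k+1}=\tfrac12(u_k+\bar u_{k+1}),\\
\bar u_{n+1}=e(\tau)\sigma+O(h),\qquad 0\le u_{n+1}\le\sigma/2+O(h).
\end{gathered}\tag{B.2}$$

## Appendix C. Proof of Theorem 1

We argue by induction on the impact $j$, assuming $\tau_i^h\in B_i$ for $i<j$. By compactness, uniform estimates may be checked along sequences $h\to0$ on which the phases converge.

**Step 1: the trajectory.** Apply Lemma 1 with $\Phi=-\nabla G$ to the free continuation after impact $j-1$, or from the initial point if $j=1$. It follows the flight of $X$ that ends at $T_j$.

There is no contact near the start of this flight. For $j=1$ this holds because $x_0$ is interior. For $j>1$, (B.2) shows that $y_k$ increases for a fixed positive time. After that, $X$ is interior until $T_j$. Near $T_j$, the sequence $y_k$ is strictly decreasing. Hence impact $j$ satisfies
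$$hn_j=T_j+o(1),\qquad \sigma=\sigma_j+o(1),\qquad q_{n_j-1}=O(h).$$

Now suppose that $\tau_j^h\in B_j$. Lemma 2(b) gives the correct initial data for the next flight. Since $1/3\notin B_j$, it also shows that $B_j$ alone decides whether $n_j+1$ is a contact step, and that $\kappa=e'(\tau_j^h)$. This proves the second assertion of the theorem.

**Step 2: its derivative.** Define functions on the successive flights, and numbers $D_j$, by
$$\Xi_1=-t\dot X,\qquad D_j=\frac{\langle\nu_j,\Xi_j(T_j)\rangle}{\sigma_j},\qquad \Xi_{j+1}=D_j\,e'(\tau_j^h)\frac{\partial X}{\partial e_j}.$$
Then
$$D_1=T_1,\qquad D_{j+1}=D_j\,e'(\tau_j^h)\frac{\partial T_{j+1}}{\partial e_j}.$$
So $D_1,\dots,D_m$ are continuous and nonzero on $B$. We claim that on the flight ending at $T_j$,
$$h^{j-2}\xi_k=\Xi_j(t_k)+o(1),\qquad h^{j-2}(|\xi^v_k|+|\xi^w_k|)=O(1).\tag{C.1}$$

Differentiating (1.2) shows that
$$\ddot\Xi_1+3\dot\Xi_1/t+\nabla^2G(X)\Xi_1=2\nabla G(X),$$
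with zero initial data. Thus (2.2) and Lemma 1 prove (C.1) for $j=1$.

If (C.1) holds for $j$, then at impact $j$ we have $\Lambda=h^{2-j}(\sigma_jD_j+o(1))$ and $\mu=O(h^{2-j})$. By Lemma 2(c), at step $n_j+1$,
$$h^{j-1}\xi=o(1),\qquad h^{j-1}\xi^v=O(1),\qquad h^{j-1}\xi^w=D_je'(\tau_j^h)\sigma_j\nu_j+o(1).$$
The first and third limits are the initial data of $\Xi_{j+1}$, which solves the homogeneous variational equation. The last term of (2.2) tends to zero after multiplication by $h^{j-1}$. Lemma 1 now gives (C.1) for $j+1$.

**Step 3: the phases.** The number $\theta_j=n_j-1+\tau_j^h$ is the zero of the piecewise linear interpolant of the freely continued $y_k$. Consider an interval of $\omega$ on which $\tau_i^h\in B_i$ for $i<j$. By induction the earlier $\theta_i$ are continuous there, so the earlier contact steps are constant. Hence $\theta_j$ is continuous and piecewise smooth. With $n=n_j$ and $\tau=\tau^h_j$, (C.1) gives
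$$\frac{d\theta_j}{d\omega}=\frac1{h\sigma}\Big((1-\tau)\frac{dy_{n-1}}{d\omega}+\tau\frac{d\hat y_n}{d\omega}\Big)=h^{1-j}(D_j+o(1)).\tag{C.2}$$

Call the whole sampling interval an interval of level $0$. Given an interval of level $j-1$, cut it at the points where $\theta_j$ is an integer. From each complete period, keep the part on which $\tau_j^h\in B_j$. These parts are the intervals of level $j$.

By (C.2), a period has length of order $h^{j-1}$. The two incomplete periods are therefore a fraction $o(1)$ of their parent. Over one period the earlier phases vary by $O(h)$, so the right side of (C.2) is constant up to a factor $1+o(1)$. Thus we keep a fraction $|B_j|+o(1)$ of each parent, uniformly. Multiplying these fractions proves the theorem. ∎

The proof also gives the following fact. Up to probability $o(1)$, the event $\{\tau_i^h\in B_i,\ i<m\}$ is a disjoint union of complete periods $J$ of $\theta_m$. On each $J$ the contact steps through $n_m$ are fixed, and $\Lambda_m=dy_{n_m-1}/d\omega$ satisfies
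$$|\Lambda_m|\,|J|=(1+o(1))h\sigma_m.\tag{C.3}$$

## Appendix D. Proof of Lemma 3

The energy $\frac12|\dot X|^2+G(X)$ is nonincreasing, and it drops by $(1-e_j^2)\sigma_j^2/2$ at impact $j$. So $X$ stays in $K$ with bounded velocity. By (A) and the concavity of $\varphi$, we have $c\le f(X,\dot X)\le M$.

During a flight, $y=\varphi(X)$ satisfies
$$\frac d{dt}(t^3\dot y)=-t^3f .$$
On the first flight this gives $\dot y\le-ct/4$. After impact $j$ it gives $\dot y\le e_j\sigma_j-c(t-T_j)/4$. Every flight therefore ends, and it ends transversally because $t^3\dot y$ is strictly decreasing. Moreover,
$$0<T_{j+1}-T_j\le8e_j\sigma_j/c.\tag{D.1}$$

Fix $e_1,\dots,e_{j-1}$. By transversality, $T_{j+1}$ is analytic in $e_j\in(0,1)$. Letting $e_j\to0$ in (D.1) shows that it is not constant. Its derivative therefore has isolated zeros, and Fubini's theorem gives regularity almost everywhere.

For $t\ge T_1$, the quantity $E=\dot y^2/2+fy$ satisfies $\dot E=-3\dot y^2/t+\dot fy\le ME$ during flights. With (D.1) this gives
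$$\sigma_{j+1}\le e_j\sigma_j\exp(M'\sigma_j).$$
The sum $\sum(1-e_j^2)\sigma_j^2$ is bounded by a constant, and $e_j$ is independent of $\sigma_j$. Hence $\sum\mathbb E\sigma_j^2<\infty$, and $\sigma_j\to0$ almost surely. The law of large numbers now gives
$$\limsup_j j^{-1}\log\sigma_j\le\mathbb E\log e_1<0.$$
So $\sum\sigma_j<\infty$, and $T_\infty<\infty$ by (D.1). ∎

## Appendix E. Proof of Lemma 4

First let $\varepsilon_k=0$, and suppose that three consecutive zeros never occur. Without the positive part, every solution is $-k^2/2$ plus a combination of $1$, $k$ and $2^{-k}$. So every run of positive terms is finite, and there are infinitely many runs.

Shift the indices so that a run beyond the initial values is $Y_1,\dots,Y_k$, with $Y_0=Y_{k+1}=0$. Define its weight by
$$W=Y_{-2}-3Y_{-1}=2Y_1+Y_{-1}+1>1 .$$
The solution through $Y_{-1},Y_0,Y_1$ without the positive part is
$$P(i)=Wi-\frac{i(i-1)}2-A(1-2^{-i}),\qquad A=W+1+Y_{-1}.$$
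For $1\le i\le k$, the inequality $P(i)>0$ gives $W>(i-1)/2$, and so $A>(i+1)/2$. Therefore
$$(i+1)P(i)-(i-1)P(i+1)=(i+1)W-A\big(2-(i+3)2^{-i-1}\big)\le(i+1)\big(W-\tfrac12\big).$$
Taking $i=k$ and using $P(k+1)\le0$ gives $Y_k\le W-\frac12$. Taking $i=k-1$ gives $Y_{k-1}-3Y_k\le W-\frac12$, and this inequality is trivial when $k=1$.

The next run follows one or two zeros, so its weight is $Y_{k-1}-3Y_k$ or $Y_k$. Thus the weights decrease by at least $1/2$ each time while staying above $1$, a contradiction.

Finally, if $|\varepsilon_k|\le1/2$, any three consecutive terms in $[0,1/20]$ are followed by three zeros. Continuity of the recurrence and compactness of $[0,R]^3$ now give the lemma. ∎

## Appendix F. Proof of Theorem 2

Let $X^{(m)}$ be the path that uses $e_1,\dots,e_{m-1}$, takes $e_m=0$, and follows (3.1) after $T_m$. By Lemma 3 and continuous dependence, $X^{(m)}\to X$ uniformly on $[0,T]$ almost surely.

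Fix a small $\varepsilon>0$. Take a box $B_1\times\dots\times B_{m-1}$ on which the first $m$ impacts are regular and $\sigma_m\le\varepsilon^2$. Let $J$ be one of the periods in (C.3). In what follows, $h$ is small depending on all these choices. Constants in $O(\cdot)$ depend only on $G$, $C$ and $x_0$, unless a subscript says otherwise.

Define
$$f_*=f(X(T_m),\dot X(T_m-)),\qquad \ell_{m-1}=\frac{2\sigma_m}{f_*h},\qquad \ell_j=n_{j+1}-n_j\quad(j\ge m).$$
Call impact $j\ge m$ *admissible* if
$$\ell_i\ge1/\varepsilon\quad(m-1\le i<j),\qquad h\sum_{i=m-1}^{j-1}\ell_i\le\varepsilon .$$
In these definitions $h$, $f_*$ and $\sigma_m$ are evaluated at the midpoint of $J$. They vary over $J$ only by factors $1+o(1)$. Thus admissibility depends only on the $\ell_i$. Impact $m$ is admissible, since $h\ell_{m-1}=O(\varepsilon^2)$.

**Step 1: one flight.** At an admissible impact $j$, write $n=n_j$, $\ell=\ell_{j-1}$, $\ell'=\ell_j$ and $e=e(\tau_j^h)$. We assume that
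$$\sigma=(1+O(\varepsilon))\frac{f_*h\ell}2,\qquad q_{n-1}=O(h),\tag{F.1}$$
and show that the same holds at the next impact. For $j=m$, (F.1) follows from Appendix C and (A.1).

By Lemma 2(b), the total variation of $w$ from step $n_m-1$ through step $n+2\ell$ of the free continuation is $O(h\sum_{i<j}\ell_i)=O(\varepsilon)$. The velocity $v$ is a running average of $w$. By induction on the step, $(x,v,w)$ therefore stays within $O(\varepsilon)$ of its value at $n_m-1$. By (2.3), $f_k=f_*+O(\varepsilon)$.

Since $h=O(\varepsilon\sigma)$, (B.2) gives, for $1\le i\le2\ell$,
$$\bar u_{n+i}=e\sigma-f_*hi+O(\varepsilon\sigma),\qquad u_{n+i}=\bar u_{n+i}+O(2^{-i}\sigma+h),$$
$$y_{n+i}=hi\Big(e\sigma-\frac{f_*hi}2+O(\varepsilon\sigma+\sigma/i)\Big).$$
For $i\le\ell/10$ we have $\bar u_{n+i}>0$, because $e\ge1/3$. So no new impact occurs there. For larger $i$, the last error term is $O(\varepsilon\sigma)$. It follows that $e\sigma=f_*h\ell'/2+O(\varepsilon\sigma)$ and
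$$\ell/4\le\ell'\le(1+M_1\varepsilon)\ell .\tag{F.2}$$
The next speed is $-u_{n+\ell'}=(1+O(\varepsilon))f_*h\ell'/2$. By (A.1),
$$|q_{n+\ell'-1}|\le O(2^{-\ell'}h\ell)+Mh\le2Mh.$$
This proves (F.1) at the next impact. Its constants do not grow with $j$, since their derivation used only $\sigma\asymp h\ell$ and $|q_{n-1}|\le2Mh$.

**Step 2: expansion.** Let $\Lambda$ and $\Lambda'$ be as in Lemma 2(c) at impacts $j$ and $j+1$. We propagate the inequality
$$\frac{|\xi_{n-1}|}{\ell}+h|\xi^v_{n-1}|+h|\xi^w_{n-1}|+h^2\le\sqrt\varepsilon\,|\Lambda| .\tag{F.3}$$
It holds for $j=m$ and small $h$, by (C.1). Since $h\ell\le1$, it implies $h\mu\le\sqrt\varepsilon|\Lambda|$. Lemma 2(c) then gives
$$\frac{d\hat y_{n+1}}{d\omega}=-\tfrac32\Lambda\,(1+O(\sqrt\varepsilon)),\tag{F.4}$$
$$h\xi^w_{n+1}=\kappa\Lambda\nu+O(\sqrt\varepsilon|\Lambda|),\qquad h\xi^v_{n+1}=O(|\Lambda|),\qquad \xi_{n+1}=O(\sqrt\varepsilon\,\ell|\Lambda|).$$

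By (2.2), each later increment of $h\xi^w$ is
$$O(h)\big(h|\xi^v|+h|\xi^w|\big)+O(h^2)|\xi|+O(h^3).$$
By induction, this is $O(h|\Lambda|)$ for $2\ell$ steps. So $h\xi^w$ changes by $O(\varepsilon|\Lambda|)$ in total, and $h(\xi^v_{n+i}-\xi^w_{n+i})=O((2^{-i}+h)|\Lambda|)$. Summing gives
$$\xi_{n+i}=i\kappa\Lambda\nu+O(\sqrt\varepsilon\,\ell|\Lambda|).$$
The vector $\nabla\varphi$ changes by $O(\varepsilon)$ along the flight. Hence
$$\frac{dy_{n+i}}{d\omega}=(1+O(\sqrt\varepsilon))\,i\kappa\Lambda\quad(\ell/5\le i\le2\ell),\qquad |\Lambda'|\ge\tfrac12\ell'|\Lambda|.\tag{F.5}$$
At the next impact, the left side of (F.3) is $O(|\Lambda|)=O(\varepsilon|\Lambda'|)$. So (F.3) holds there too.

**Step 3: long sequences of rebounds are unlikely.** Prescribe $(\kappa_i,\ell_i)$ for $m\le i\le j$, with impact $j$ admissible. The corresponding subset of $J$ is an interval. Indeed, by induction $\Lambda$ is continuous and nonzero on the parent interval. By (F.4), prescribing $\kappa$ selects a subinterval. By (F.5), the conditions $y_{n+i}\ge0$ for $i<\ell'$ and $y_{n+\ell'}<0$ select a subinterval of that.

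On this interval, $y_{n_{j+1}-1}$ lies in $[0,O(h^2\ell_j)]$ by (F.1). By (F.5), its derivative has absolute value at least $\min_J|\Lambda_m|\prod_{i=m}^j(\ell_i/2)$. This bounds the length of the interval. By (C.3), $|J|\min_J|\Lambda_m|\ge ch^2\ell_{m-1}$. Summing over the choices of the $\kappa_i$, we obtain
$$\mathbb P_J(\ell_m,\dots,\ell_j\text{ take the prescribed values})\le\prod_{i=m}^j\frac{M_2}{\ell_{i-1}},\tag{F.6}$$
where $\mathbb P_J$ is uniform measure on $J$ and $M_2\ge1$ does not depend on $\varepsilon$.

Put $\alpha=4M_2$. For small $\varepsilon$ and $\ell\ge1/\varepsilon$,
$$\sum_{1\le\ell'\le(1+M_1\varepsilon)\ell}\frac{M_2}{\ell}\Big(\frac{\ell'}{\ell}\Big)^\alpha\le\frac{M_2\,(1+M_1\varepsilon+\varepsilon)^{\alpha+1}}{\alpha+1}\le\frac12 .$$
Summing (F.6) successively over $\ell_j,\dots,\ell_m$, subject to (F.2), gives
$$\mathbb E_J\big[(\ell_j/\ell_{m-1})^\alpha;\ j\text{ admissible}\big]\le2^{-(j-m+1)} .$$
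By Jensen's inequality,
$$\mathbb E_J\Big[h\ell_{m-1}+h\sum_{j\text{ admissible}}\ell_j\Big]=O(h\ell_{m-1})=O(\varepsilon^2).$$
By Markov's inequality, this sum is at most $\varepsilon$ with probability $1-O(\varepsilon)$. Only finitely many impacts can be admissible. On that event, the first inadmissible impact $j$ must therefore have $\ell_{j-1}<1/\varepsilon$.

**Step 4: the rebounds stop.** At that impact (F.1) still holds, so the three preceding values of $y$ are $O_\varepsilon(h^2)$. For any fixed number of further steps, (2.3) gives $\hat y_k=O_\varepsilon(h^2)$. Hence $p_k$, $q_k$ and the normal velocity are $O_\varepsilon(h)$, and
$$f_k=f^\circ+O_\varepsilon(h),\qquad f^\circ=f(x_{n_j-1},v_{n_j-1})\ge c.$$
Apply Lemma 4 to $Y_k=y_k/(h^2f^\circ)$. It gives an index $n_*$ with
$$y_{n_*-2}=y_{n_*-1}=y_{n_*}=0,\qquad h(n_*-n_m)=O(\varepsilon).$$
Between $n_m$ and $n_*$, the position and both velocities stay within $O(\varepsilon)$ of those of $X^{(m)}$ at $T_m+$.

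**Step 5: sliding.** Suppose that $y_{k-2}=y_{k-1}=y_k=0$, that $x_k$ is near $K$, that $v_k$ is bounded, and that $q_k$ is small. Then $\langle\nabla\varphi(x_k),v_k\rangle=O(h)$. By (2.3), $f_k>0$, so
$$y_{k+1}=0,\qquad p_{k+1}=h\big(f(x_k,v_k)\nabla\varphi(x_k)+O(|q_k|+h)\big).$$
By (A.1), $q_{k+1}$ remains small.

Absorb $p_{k+1}$ into $hg_k$. Apply Lemma 1 with $\Phi=-\nabla G+f\nabla\varphi$, cut off outside a neighborhood of the compact set
$$\{(x,v):x\in K,\ \tfrac12|v|^2+G(x)\le G(x_0)\}.$$
By continuous dependence, the position and velocity stay within $O_T(\varepsilon)$ of those of $X^{(m)}$ until time $T$ or until they leave this neighborhood. For small $\varepsilon$ they therefore cannot leave it. Together with Theorem 1, this gives
$$\sup_{t\le T}|x^h(t)-X^{(m)}(t)|+\big|hN_T^h-\min\{T_m,T\}\big|=O_T(\varepsilon)\tag{F.7}$$
on a fraction $1-O(\varepsilon)$ of $J$. Here $X^{(m)}$ and $T_m$ are evaluated at $e_i=e(\tau_i^h)$.

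**Step 6: conclusion.** By Lemma 3, for all large $m$ there are finitely many disjoint boxes of the kind fixed above, with total volume at least $1-\varepsilon$. By Theorem 1, (F.7) then holds with probability $1-O(\varepsilon)$ for small $h$.

The regular vectors form an open set of full measure. So Theorem 1 also shows that $(\tau^h_1,\dots,\tau^h_{m-1})$ converges in law to the uniform distribution on the cube. By Section 2.1, the coefficients $e(\tau_i^h)$ converge jointly to independent uniform variables on $[1/3,1]$. The pair $(X^{(m)},T_m)$ is a continuous function of them.

Thus, in the Prokhorov metric, the law of $(x^h,hN_T^h)$ is eventually within $O_T(\varepsilon)$ of the law of $(X^{(m)},\min\{T_m,T\})$ with independent uniform coefficients. Letting $m\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎
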